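# Testing logistic interactions in ultrahigh dimension, and the effect sizes that cannot be detected

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Existing tests of a dense coefficient vector in logistic regression have guaranteed power against bounded alternatives only when its dimension is small relative to the squared sample size. We ask whether the nuisance parameter can remove this barrier. For pairwise interactions among Gaussian covariates with sparse nonzero main effects it can, apart from a discrete set of exceptions. Beyond the barrier, interactions of a given total variance are uniformly detectable if and only if that variance is not $\pi^2(m^2-1)/3$ for an integer $m$. At these values no test is asymptotically better than guessing in the worst case. Away from them, a test based on one lasso fit of the null model is consistent in nearly exponential dimension. It has a closed-form critical value, requires no sparsity of the interactions or of the pseudo parameter, and attains the minimax rate for small effects. Under the probit link, or without main effects, every value is exceptional.

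*Some key words:* Bridge distribution; Gaussian quadratic form; Minimax testing; Model misspecification.

## 1. INTRODUCTION

A basic question about a high-dimensional logistic model is whether its main effects suffice. With $p$ covariates there are $p_\beta=p(p-1)/2$ pairwise interactions, and many small ones may together have a large effect. They must be tested jointly, with the main effects as a high-dimensional nuisance parameter.

Chen et al. (2022) proposed a test for this purpose that fits only the null model, and they pointed out two limitations. Their power analysis needs an estimable pseudo parameter for the misspecified null model, and it allows $p_\beta$ to grow only polynomially in the sample size $n$. For bounded effects and a well-conditioned design, the requirement is $p_\beta=o(n^2)$. We ask which interactions can be detected beyond this range when main effects are present. Three groups of earlier results bear on the question.

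*Group 1: tests of a high-dimensional coefficient.* Goeman et al. (2011) and Guo & Chen (2016) developed quadratic score tests with a low-dimensional nuisance parameter. Chen et al. (2022) and, for linear models, Yang et al. (2022) allowed it to be high-dimensional. For well-conditioned designs the power of these tests is governed by $n\|\beta\|_2^2/p_\beta^{1/2}$. Maximum-type tests (Ma et al., 2021) accommodate larger dimensions but need some individually large coefficient.

*Group 2: detection boundaries.* In linear regression with known error variance, Ingster et al. (2010) obtained the dimension-free boundary $\|\beta\|_2^2\asymp n^{-1/2}$ from the variance of the response. Hung (2026) found the same local phenomenon in generalized linear models whose response takes more than two values. That paper also shows that it is absent for a binary response when the only nuisance coefficient is an intercept.

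*Group 3: omitted terms and the link.* It is classical that omitted covariates attenuate logistic coefficients (Gail et al., 1984) and that neglected heterogeneity can be tested through misspecification (Chesher, 1984). The link can be checked directly (Pregibon, 1980) or by cumulative residuals (Su & Wei, 1991; Stute & Zhu, 2002). Janková et al. (2020) gave high-dimensional goodness-of-fit tests based on sample splitting. Wang & Louis (2003) identified the bridge distributions, the random intercept laws that preserve the logistic form. There is one of every variance; see also Lee & Dunson (2024).

We show that nonzero main effects give a binary response a dimension-free detection boundary. Let $\tau^2$ be the variance of the interaction term. When $p_\beta\gg n^2$, a fixed size $\tau>0$ is detectable unless it equals one of

$$\tau_m=\pi\{(m^2-1)/3\}^{1/2}\qquad(m=2,3,\ldots).\tag{1}$$

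Each $\tau_m$ is undetectable in that range, whereas every size is detectable when $p_\beta\ll n^2$. The integers arise because a bridge distribution is a limit of Gaussian quadratic forms exactly when its attenuation factor is $1/m$. To our knowledge, neither this classification nor the accompanying minimax rate has been obtained before.

Our results have limitations of their own. They rely on Gaussian covariates, although the covariance matrix is unknown. The test is conservative, and the constants in its power bound come from a compactness argument. We do not settle the detectability of $\tau_m$ when $p_\beta\asymp n^2$, or how quickly a detectable $\tau$ may approach $\tau_m$.

For vectors, $\|\cdot\|_0$ counts nonzero entries, and $\|\cdot\|_1$ and $\|\cdot\|_2$ are the usual norms. For matrices, $\langle V,V'\rangle=\mathrm{tr}(V^TV')$ and $\|V\|_F^2=\langle V,V\rangle$. We write $\|X\|_{L_k}=(E|X|^k)^{1/k}$, $d_L$ for the Lévy distance between laws, and $\phi$ and $\Phi$ for the standard normal density and distribution function. Positive constants $c$ and $C$ may change between lines and depend only on the constant $M$ below. Dependence of parameters on $n$ is usually suppressed.

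## 2. METHODS

Let $Z\sim N_p(0,\Sigma)$ and $W=(Z_jZ_l-\Sigma_{jl})_{j<l}$; centring the products only changes the intercept. We observe $n$ independent copies $(z_i,y_i)$ of $(Z,Y)$, where

$$\mathrm{pr}(Y=1\mid Z)=F(\eta),\qquad \eta=a+Z^T\gamma+W^T\beta,\qquad F(x)=(1+e^{-x})^{-1}.\tag{2}$$

We test $H_0:\beta=0$ against $H_a:\beta\ne0$. The size $\tau$ of the interactions is defined by $\tau^2=\mathrm{var}(W^T\beta)$, so that $\tau=\|\beta\|_2$ when $\Sigma=I$.

The method is motivated by a simple expansion. Averaging $F(x+Q)$ over a small centred term $Q$ of variance $\tau^2$ gives approximately $F(x)+\tau^2F''(x)/2$. At a single value of $x$, the intercept absorbs this change. If main effects make $x$ vary, the change becomes a distortion of a one-dimensional curve, whatever the dimension of $\beta$.

Put $N=\lfloor n/2\rfloor$, $\vartheta=(a,\gamma^T)^T$ and $\tilde z_i=(1,z_i^T)^T$. We fit the null model to the first $N$ observations by

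$$\hat\vartheta=(\hat a,\hat\gamma^T)^T\in\arg\min_v\{\mathcal R_N(v)+\zeta\|v\|_1\},\qquad \mathcal R_N(v)=\frac1N\sum_{i=1}^N\{\log(1+e^{\tilde z_i^Tv})-y_i\tilde z_i^Tv\},$$

with $\zeta=A(\log p/n)^{1/2}$. For the next $N$ observations we compute $t_i=z_i^T\hat\gamma$ and

$$\hat D_n=\inf_{b_0,b_1}\ \sup_x\left|\frac1N\sum_{i=N+1}^{2N}\{y_i-F(b_0+b_1t_i)\}1(t_i\le x)\right|.$$

The test at level $\alpha\in(0,1)$ rejects when

$$\hat D_n>r_n=\left\{\frac{\log(2/\alpha)}{2N}\right\}^{1/2}+\delta_n,\tag{3}$$

where $\delta_n\ge0$ allows for the error in $\hat\gamma$.

This is a minimum-distance version of the cumulative residual checks in Group 3. It requires one lasso fit and a two-dimensional minimization. Unlike a score test, it never forms the interaction variables.

## 3. ASYMPTOTIC PROPERTIES

We establish the level of the test, describe the misspecified null model, and then give power results and matching lower bounds. Fix $M\ge2$.

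*Assumption 1.* The eigenvalues of $\Sigma$ lie in $[M^{-1},M]$, $\max(|a|,\|\gamma\|_2,\tau)\le M$, and $\|\gamma\|_0\le s$.

*Assumption 2.* We have $p\to\infty$, $s\ge1$ and $s\log p=o(n)$. The constant $A$ is fixed and sufficiently large in terms of $M$.

*Assumption 3.* Under $H_a$, $\|\gamma\|_2\ge M^{-1}$.

Assumptions 1 and 2 are usual conditions for consistency of the lasso under $H_0$. Assumption 3 concerns only the total size of the main effects. It imposes neither heredity nor a lower bound on individual coefficients. Let $\Theta_0$ be the set of parameters $\theta=(a,\gamma,\beta,\Sigma)$ that satisfy Assumption 1 with $\beta=0$. Let $\Theta_1(\tau)$ consist of those that satisfy Assumptions 1 and 3 and have size $\tau$.

**THEOREM 1.** *Under Assumption 2 there is a constant $C_0$, depending only on $M$, such that if $\delta_n\ge C_0s\zeta^2$, then for all large $n$ and all $\alpha$,*

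$$\sup_{\theta\in\Theta_0}\mathrm{pr}_\theta(\hat D_n>r_n)\le\alpha+4/p.$$

*If $s\log p=o(n^{1/2})$ and $\alpha$ is fixed, the choice $\delta_n=0$ gives level $\alpha+o(1)$.*

Under $H_a$ we make no assumption that $\hat\gamma$ converges. We therefore study every index that is positively correlated with the response. For a linear form $T=Z^Tu$ of unit variance, define

$$D=\inf_{b_0,b_1}\sup_x\big|E[\{Y-F(b_0+b_1T)\}1(T\le x)]\big|.\tag{4}$$

Let $L$ be standard logistic. The bridge variable $Q_m$ has characteristic function $m\sinh(\pi x)/\sinh(m\pi x)$. If it is independent of $L$, then $Q_m+L$ has the law of $mL$, so that

$$EF(x+Q_m)=F(x/m),\qquad\mathrm{var}(Q_m)=\tau_m^2\tag{5}$$

(Wang & Louis, 2003). We include $m=1$, with $Q_1=0$ and $\tau_1=0$.

**THEOREM 2.** *Consider any sequence of models satisfying Assumption 1, with arbitrary $p$ and $s$, and linear forms $T$ of unit variance such that $\liminf\mathrm{cov}(Y,T)>0$.*

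*(a) If $D\to0$, then every subsequence has a further subsequence along which, for some integer $m\ge1$, $\tau\to\tau_m$ and $W^T\beta\to Q_m$ in distribution.*

*(b) If $0<\tau\to0$, then $\liminf D/\tau^2>0$.*

Theorem 2 replaces any assumption on the pseudo parameter. The lasso need only find an index correlated with $Y$, and Lemma 1 in the Appendix shows that it does.

**THEOREM 3.** *Let Assumptions 1–3 hold, and let $K_n\to\infty$.*

*(a) For every fixed $\epsilon>0$, the power of (3) tends to one uniformly over alternatives with*

$$\tau^2\ge K_nr_n,\qquad\inf_{m\ge2}\{|\tau-\tau_m|+d_L(W^T\beta,Q_m)\}\ge\epsilon.\tag{6}$$

*(b) In (2), replace $W^T\beta$ by a centred polynomial $Q$ of degree at most $k$ in a Gaussian vector of any dimension that contains $Z$. Put $\tau^2=\min_hE(Q-Z^Th)^2$. There is $c_k>0$, depending only on $k$ and $M$, such that the power tends to one uniformly over alternatives with $\|Q\|_{L_2}\le c_k$ and $\tau^2\ge K_nr_n$.*

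Part (a) allows $\log p_\beta=o(n/s)$. Part (b) covers small omitted main effects and small interactions of any fixed order, with no restriction on their number.

The second condition in (6) reflects the testing problem itself. Define the minimax risk, over all tests $\psi$ of the full sample, by

$$\inf_\psi\Big\{\sup_{\theta\in\Theta_0}E_\theta\psi+\sup_{\theta\in\Theta_1(\tau)}E_\theta(1-\psi)\Big\}.$$

Call a size $\tau$, or a sequence of sizes, *detectable* if this risk tends to zero and *undetectable* if it tends to one.

**THEOREM 4.** *Let Assumption 2 hold.*

*(a) Let $p/n\to\infty$ and $\Sigma=I$, and fix an integer $m\ge2$ with $\tau_m\le M$. For every $(a,\gamma)$ allowed by Assumption 1, there is a prior on $\{\beta:\|\beta\|_2=\tau_m\}$ under which the law of the sample is within $o(1)$ in total variation of the null law with coefficients $(a/m,\gamma/m)$.*

*(b) Let $p\ge n^{1/2}$ and $2\le s\le p^{1/2-\epsilon}$ for a fixed $\epsilon>0$. Every sequence with $\tau^2=o(n^{-1/2}+s\log p/n)$ is undetectable.*

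*(c) Let $p/n\to\infty$. If Assumption 3 is replaced by $\gamma=0$, or if $F$ is replaced by $\Phi$, every fixed $\tau\in(0,M]$ is undetectable.*

By part (c), both the nuisance parameter and the link are responsible for the power in Theorem 3. Since $p_\beta\asymp p^2$, the following corollary answers the question in Section 1.

**COROLLARY 1.** *Let Assumption 2 hold in model (2).*

*(a) If $p/n\to\infty$, a fixed $\tau\in(0,M]$ is undetectable when it is one of the values (1), and detectable otherwise.*

*(b) If $p/n\to0$, every fixed $\tau\in(0,M]$ is detectable.*

*(c) Under the conditions on $p$ and $s$ in Theorem 4(b), the detection boundary for $\tau\to0$ is $\tau^2\asymp n^{-1/2}+s\log p/n$: sequences of larger order are detectable, and those of smaller order are undetectable.*

## 4. AN EXACT EXAMPLE

The first exceptional sizes are $\tau_2=\pi$, $\tau_3\approx5.13$ and $\tau_4\approx7.02$. For comparison, the interactions simulated by Chen et al. (2022) have sizes of about 5, 10 and 20.

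With independent standard normal variables $\xi_{jl}$,

$$Q_2\overset{d}{=}\sum_{j=1,3,5,\ldots}\frac2j(\xi_{j1}\xi_{j2}+\xi_{j3}\xi_{j4}).$$

Its characteristic function is $1/\cosh(\pi x)$. Up to scale this is the law of Lévy's stochastic area, and such series are classical (Lévy, 1951; Pitman & Yor, 2003).

The prior in Theorem 4(a) truncates this series and takes the $\xi_{jl}$ to be randomly oriented orthonormal combinations of the covariates. The interaction term has three times the variance of the logistic error. Nevertheless, when $p\gg n$, the data are asymptotically indistinguishable from data with no interactions and with every main effect halved. Halving these interaction coefficients gives $\tau=\pi/2$, and test (3) then has power tending to one. Thus weakening a signal can make it detectable.

Only specially structured interactions escape. If $\tau=\pi$ but $W^T\beta$ is asymptotically normal, Theorem 3(a) still applies. We report no simulations. Since logistic and probit curves are numerically close, we expect large samples to be needed in practice.

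## APPENDIX

### *Properties of the lasso*

The proof of part (a) below uses the convexity argument of van de Geer (2008).

**LEMMA 1.** *Let Assumptions 1 and 2 hold, and let $Q$ be the omitted term in either part of Theorem 3. There are constants $K$ and $c_0>0$, depending only on $M$, such that for large $n$ each of the following holds with probability at least $1-4/p$.*

*(a) If $\rho=s^{1/2}\zeta+\|Q\|_{L_2}\le1/K$, then $\|\hat\vartheta-\vartheta\|_2\le K\rho$.*

*(b) If $Q=W^T\beta$ and Assumption 3 holds, then $\hat\gamma\ne0$, and $T=Z^T\hat\gamma/(\hat\gamma^T\Sigma\hat\gamma)^{1/2}$ satisfies $\mathrm{cov}(Y,T)\ge c_0$ for a new observation.*

*Proof.* Write $\mathcal R=E\mathcal R_N$. For fixed $v$ and $\varrho$, let

$$S=\sup_{\|h\|_1\le\varrho}|(\mathcal R_N-\mathcal R)(v+h)-(\mathcal R_N-\mathcal R)(v)|.$$

The loss is 1-Lipschitz in the linear predictor. Symmetrization and contraction (Ledoux & Talagrand, 1991, Theorem 4.12) give, for Rademacher signs $\varepsilon_i$ and $x>0$,

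$$Ee^{xS}\le E\exp\Big(4x\varrho\max_j\Big|N^{-1}\sum_i\varepsilon_i\tilde z_{ij}\Big|\Big)\le2(p+1)\exp(8Mx^2\varrho^2/N).$$

By Markov's inequality, with probability at least $1-4/p$,

$$S\le8\varrho(M\log p/N)^{1/2}\le C_1\varrho\zeta/A.\tag{A1}$$

(a) Since $F$ is Lipschitz, $\|\nabla\mathcal R(\vartheta)\|_2\le C\|Q\|_{L_2}$. If $\|v-\vartheta\|_2\le1$, the event $\{|\tilde Z^Tv|\le C,\ |\tilde Z^Th|\ge c\|h\|_2\}$ has probability at least $1/2$. Hence $h^T\nabla^2\mathcal R(v)h\ge c\|h\|_2^2$, and for some $c_1\in(0,1]$,

$$\mathcal R(\vartheta+h)-\mathcal R(\vartheta)\ge c_1\|h\|_2^2-C\|Q\|_{L_2}\|h\|_2\qquad(\|h\|_2\le1).$$

Suppose that $\hat\vartheta-\vartheta$ lies outside $\{h:\|h\|_2\le K\rho,\ \|h\|_1\le K^2\rho^2/\zeta\}$. Shrink it towards zero to a boundary point $h$. By convexity, the penalized objective at $\vartheta+h$ is at most its value at $\vartheta$. Also

$$\|\vartheta\|_1-\|\vartheta+h\|_1\le2(s+1)^{1/2}\|h\|_2-\|h\|_1.$$

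Applying (A1) with $v=\vartheta$ and $\varrho=K^2\rho^2/\zeta$ yields

$$c_1K^2\rho^2\le c_1\|h\|_2^2+\zeta\|h\|_1\le CK\rho^2+C_1K^2\rho^2/A.$$

This is impossible for $K=3C/c_1$ and $A\ge3C_1/c_1$.

(b) Put $\ell=Z^T\gamma$. The map $Z\mapsto-Z$ changes the sign of $\ell$ and preserves $Q$, so

$$\mathrm{cov}(Y,\ell)=\tfrac12E[\ell\{F(a+Q+\ell)-F(a+Q-\ell)\}]\ge E\{\ell^2F'(|a|+|Q|+|\ell|)\}\ge c.$$

The last step uses $M^{-3}\le\mathrm{var}(\ell)\le M^3$ and $EQ^2\le M^2$. Similarly, $\bar\mu=EY\in[c,1-c]$.

Let $\mathcal H$ denote binary entropy, and let $\bar v$ have intercept $F^{-1}(\bar\mu)$ and slopes $x\gamma$. For a small constant $x>0$ and some $c_2>0$,

$$\mathcal R(\bar v)\le\mathcal H(\bar\mu)-x\,\mathrm{cov}(Y,\ell)+x^2M^3/8\le\mathcal H(\bar\mu)-2c_2.$$

We have $\zeta\|\bar v\|_1\le Cs^{1/2}\zeta\to0$, and comparison with $v=0$ gives $\zeta\|\hat\vartheta\|_1\le\log2$. By (A1) with $v=0$ and $\varrho=1/\zeta$, for large $A$ and $n$,

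$$\mathcal R(\hat\vartheta)\le\mathcal R(\bar v)+\zeta\|\bar v\|_1+2C_1/A\le\mathcal H(\bar\mu)-c_2.\tag{A2}$$

The best intercept-only risk is $\mathcal H(\bar\mu)$, so $\hat\gamma\ne0$.

Suppose that $\mathrm{cov}(Y,T)<c_0$, and put $w=\bar\mu+c_0\,\mathrm{sign}(T)/E|T|$. For small $c_0$ we have $w\in[0,1]$, $Ew=EY$ and $E(wT)>E(YT)$. The inequality $\log(1+e^x)\ge wx+\mathcal H(w)$ then gives $\mathcal R(\hat\vartheta)\ge E\mathcal H(w)$. By uniform continuity of $\mathcal H$, this contradicts (A2) when $c_0$ is small enough. ∎

### *Proof of Theorem 1*

Condition on the first $N$ observations, and let $t=Z^T\hat\gamma$. Gaussian regression gives $Z^T\gamma=b_1t+e$, where $e$ is centred normal and independent of $t$. By Lemma 1(a), with probability at least $1-4/p$,

$$Ee^2\le M\|\hat\gamma-\gamma\|_2^2\le MK^2s\zeta^2.$$

On this event Taylor's theorem gives $|E(Y\mid t)-F(a+b_1t)|\le C_0s\zeta^2$ for every $t$.

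Now condition also on the $t_i$, and order them. The variables $y_i-E(y_i\mid t_i)$ are independent and centred, each with range of length one. By the maximal form of Hoeffding's (1963) inequality, their largest absolute partial sum exceeds $Nx$ with probability at most $2e^{-2Nx^2}$. Thus

$$\mathrm{pr}(\hat D_n>x+C_0s\zeta^2)\le2e^{-2Nx^2}+4/p\qquad(x>0),$$

which gives both assertions. ∎

### *Proof of Theorem 2*

We use the following fact twice. Suppose that $G_n\to G$ in $L_1(\phi)$, where $G$ is continuous with values in $(0,1)$, and that

$$\sup_x\Big|\int_{-\infty}^x\{G_n(t)-F(b_{0n}+b_{1n}t)\}\phi(t)\,dt\Big|\to0.\tag{A3}$$

Then $(b_{0n},b_{1n})$ converges to some $(b_0,b_1)$, and $G(t)=F(b_0+b_1t)$. Indeed, if the coefficients were unbounded, a subsequence of the logistic curves would converge almost everywhere to a function with values in $\{0,1\}$. By (A3) that function would equal $G$ almost everywhere, which is impossible. Each finite limit point satisfies the stated identity, which determines it uniquely.

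**LEMMA 2.** *Let $\eta_n$ be polynomials of degree at most $k$ in Gaussian vectors, and let $T_n$ be standard normal linear forms in the same vectors. Suppose that $\|\eta_n-a-\kappa T_n\|_{L_2}\to0$ for constants $a$ and $\kappa>0$, and that $\sigma_n^2=\min_{b_0,b_1}E(\eta_n-b_0-b_1T_n)^2>0$. Define $D_n$ by (4) with success probability $F(\eta_n)$. Then $\liminf D_n/\sigma_n^2>0$.*

*Proof.* Let $G_n(t)=E\{F(\eta_n)\mid T_n=t\}$. If the assertion fails, then along a subsequence there are coefficients for which the supremum in (A3) is $o(\sigma_n^2)$. They converge to $(a,\kappa)$, so $\Delta_n=\eta_n-b_{0n}-b_{1n}T_n$ tends to zero in $L_2$.

The functions $\mu_n(t)=E(\Delta_n\mid T_n=t)$ and $v_n(t)=E(\Delta_n^2\mid T_n=t)$ are polynomials of degree at most $2k$. Put

$$e_n=\int(|\mu_n|+v_n)\phi\ \ge\ E\Delta_n^2\ \ge\ \sigma_n^2.$$

Hypercontractivity gives $\|\Delta_n\|_{L_3}\le C_k\|\Delta_n\|_{L_2}$, with $C_k$ free of dimension (Janson, 1997, Theorem 5.10). Hence $E|\Delta_n|^3=o(e_n)$, and in $L_1(\phi)$,

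$$G_n(t)-F(b_{0n}+b_{1n}t)=F'(b_{0n}+b_{1n}t)\mu_n(t)+\tfrac12F''(b_{0n}+b_{1n}t)v_n(t)+o(e_n).$$

The pairs $(\mu_n,v_n)/e_n$ lie on the unit sphere of a finite-dimensional space. A subsequence therefore converges to a nonzero pair of polynomials $(\mu,v)$. Divide the integral in (A3) by $e_n$ and pass to the limit. Since $F''(x)=-F'(x)\tanh(x/2)$, we obtain

$$2\mu(t)=v(t)\tanh\{(a+\kappa t)/2\}\qquad(t\in\mathbb R).$$

The polynomial $2\mu-v$ thus tends to zero as $t\to\infty$, and $2\mu+v$ tends to zero as $t\to-\infty$. So $\mu=v=0$, a contradiction. ∎

We now prove Theorem 2(a). After whitening and rotation, $T$ is one coordinate of a standard normal vector. Denote the other coordinates by $X_j$. They can be chosen so that

$$Z^T\gamma=\kappa T+R_1,\qquad W^T\beta=\lambda_0(T^2-1)+TU+R_2,$$

where $U$ is a linear form in the $X_j$, $R_1=\sum_jg_jX_j$ and $R_2=\sum_jx_j(X_j^2-1)/2$. Then

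$$\tau^2=2\lambda_0^2+EU^2+\sum_jx_j^2/2.\tag{A4}$$

Order the $x_j$ by decreasing absolute value and pad with zeros, so that $x_j^2\le2M^2/j$. Let $\nu$ and $\omega$ be the measures that put masses $x_j^2/2$ and $g_j^2$, respectively, at the points $x_j$. Gaussian integration shows that the cumulant generating function $\mathcal K$ of $R=R_1+R_2$ satisfies, near zero,

$$\mathcal K''(z)=\int\frac{d\nu(x)}{(1-xz)^2}+\int\frac{d\omega(x)}{(1-xz)^3}.\tag{A5}$$

Pass to a subsequence along which $a,\kappa,\lambda_0$ and every $x_j$ converge, $\nu$ and $\omega$ converge weakly, and $(U,R_1,R_2)$ converges in distribution. Use the same symbols for the limits. The moment generating functions are uniformly bounded near zero, so (A5) persists in the limit.

The limiting measures are carried by a bounded countable set whose only possible accumulation point is zero, as is familiar for limits of Gaussian quadratic forms (Nourdin & Poly, 2012). The right side of (A5) is therefore meromorphic on $\mathbb C$. For $x\ne0$, its principal part at $z=1/x$ is

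$$\nu\{x\}(1-xz)^{-2}+\omega\{x\}(1-xz)^{-3}.$$

The regression functions $E(Y\mid T=t)$ converge pointwise to

$$G(t)=EF\{a+\kappa t+\lambda_0(t^2-1)+tU+R\}.$$

Because $D\to0$, the fact at (A3) gives $G(t)=F(b_0+b_1t)$. The covariance condition gives $b_1>0$, so $G(-\infty)=0$ and $G(\infty)=1$.

If $\lambda_0\ne0$, these two limits would be equal. Hence $\lambda_0=0$. If the centred normal variable $U$ were nondegenerate, then $G(\infty)=\mathrm{pr}(\kappa+U>0)<1$. Hence $U=0$, and then $\kappa>0$. For $L$ independent of $R$, we are left with

$$\mathrm{pr}(L-R\le a+\kappa t)=F(b_0+b_1t)\qquad(t\in\mathbb R).$$

Since $ER=0$ and $L$ is symmetric, $R+L$ has the law of $mL$, where $m=\kappa/b_1>0$.

Euler's product gives $Ee^{zL}=\pi z/\sin(\pi z)=\prod_{j\ge1}(1-z^2/j^2)^{-1}$. Differentiating the cumulant generating functions twice yields the meromorphic identity

$$\int\frac{d\nu(x)}{(1-xz)^2}+\int\frac{d\omega(x)}{(1-xz)^3}+\sum_{j\in\mathbb Z\setminus\{0\}}\frac1{(j-z)^2}=\sum_{j\in\mathbb Z\setminus\{0\}}\frac1{(j/m-z)^2}.\tag{A6}$$

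The right side has no triple poles, so $\omega$ is concentrated at zero. Taking $z=iy$ with $y\to\infty$ gives $\nu\{0\}+\omega\{0\}=0$, and hence $\omega=0$. The left side now has a double pole at $z=1$, with coefficient $1+\nu\{1\}>0$. The right side has a pole there only if $m$ is an integer.

Finally, $z=0$ in (A6) gives $\nu(\mathbb R)=\pi^2(m^2-1)/3$. By (A4), $\tau\to\tau_m$. Since $\lambda_0$, $EU^2$ and $ER_1^2$ tend to zero, $W^T\beta$ converges in distribution to $R$, which has the law of $Q_m$. This proves (a).

For (b), suppose that $D=o(\tau^2)$ along a subsequence. The preceding argument applies with $m=1$. It gives $\|\eta-a-\kappa T\|_{L_2}\to0$ along a further subsequence, with limiting constants $a$ and $\kappa>0$. In Lemma 2 we have $\sigma_n^2=\tau^2+ER_1^2\ge\tau^2$, so that lemma gives a contradiction. ∎

### *Proof of Theorem 3*

Condition on the first $N$ observations, and let $T$ be the standardized fitted index. We first show that $D\ge c_*\tau^2$ with probability at least $1-4/p$, for some $c_*>0$ free of $n$.

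In case (a), Lemma 1(b) gives $\mathrm{cov}(Y,T)\ge c_0$. If no $c_*$ worked for all such indices and all alternatives satisfying the second condition in (6), there would be a sequence with $D/\tau^2\to0$. Theorem 2(a) and that condition would force $\tau\to0$, contradicting Theorem 2(b).

In case (b), there is $c_*>0$ such that $\|Q\|_{L_2}\le c_*$ and $\|\hat\gamma-\gamma\|_2\le c_*$ imply $D\ge c_*\tau^2$. Otherwise, choose a sequence along which both norms and $D/\tau^2$ tend to zero. Along a subsequence, $a$ converges and $\mathrm{var}(Z^T\gamma)$ has a positive limit. This contradicts Lemma 2, since $\sigma_n^2\ge\tau^2$. Lemma 1(a) supplies the bound on $\hat\gamma-\gamma$ when $c_k$ is small enough.

It remains to compare $\hat D_n$ with $D$. An empirical distribution function based on $N$ observations has uniform error greater than $u$ with probability at most $2e^{-2Nu^2}$ (Massart, 1990). Apply this to $T$, and to the variable equal to $T$ when $Y=1$ and to $+\infty$ otherwise. Each function $t\mapsto F(b_0+b_1t)1(t\le x)$ has total variation at most two, so integration by parts gives

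$$\mathrm{pr}(|\hat D_n-D|>3u)\le4e^{-2Nu^2}.$$

Thus $\hat D_n\ge c_*K_nr_n-O_P(n^{-1/2})$, uniformly. Since $r_n\ge cn^{-1/2}$, the power tends to one. ∎

### *Proof of Theorem 4*

Throughout, $\Sigma=I$ and $d=\lfloor p/3\rfloor$. Put $\eta_0=a+Z^T\gamma$, and choose disjoint blocks $X_1,X_2\in\mathbb R^d$ of covariates outside the support of $\gamma$.

Let $\Lambda=\mathrm{diag}(\lambda_1,\ldots,\lambda_d)$, with $\sum_j\lambda_j^2=\tau^2\le M^2$. Define a prior by

$$W^T\beta=X_1^TBX_2,\qquad B=O_1\Lambda O_2^T,$$

where $O_1$ and $O_2$ are independent Haar orthogonal matrices. Then $\|\beta\|_2=\tau$. For every $B$, the interaction term has the law of $Q=\sum_j\lambda_j\xi_j\xi_j'$, with independent standard normal factors. Put

$$H(x)=EF(x+Q),\qquad J=E\big([H(\eta_0)\{1-H(\eta_0)\}]^{-1}\big).$$

**LEMMA 3.** *Let $F$ be the logistic or normal distribution function. If $J=O(1)$ and $n\tau^2/d\to0$, the mixture law of the sample is within $o(1)$ in total variation of the law with $\mathrm{pr}(Y=1\mid Z)=H(\eta_0)$. The same holds with $H$ replaced by any success probability function $H_1$ such that $\sup|H_1-H|=o(n^{-1/2})$.*

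*Proof.* The second assertion follows from the first, because the chi-squared divergence between the two product laws is at most $(1+J\sup|H_1-H|^2)^n-1$.

Let $X=(X_1^T,X_2^T)^T$, and let $S$ be the symmetric matrix with off-diagonal blocks $B$ and $B^T$ and zero diagonal blocks. Put $f(X)=F(\eta_0+X^TSX/2)$. Use tildes for an independent draw from the prior. The chi-squared divergence of the mixture from the reference law satisfies

$$1+\chi^2=E(1+\Gamma)^n,\qquad\Gamma=E_{\eta_0}\left[\frac{\mathrm{cov}_X\{f(X),\tilde f(X)\}}{H(\eta_0)\{1-H(\eta_0)\}}\right].\tag{A7}$$

Let $X_\rho=\rho X+(1-\rho^2)^{1/2}X'$ for an independent copy $X'$, and put $g(\rho)=Ef(X)\tilde f(X_\rho)$. The covariance in (A7) is $g(1)-g(0)$. Gaussian integration by parts gives

$$g'(\rho)=E\{\nabla f(X)^T\nabla\tilde f(X_\rho)\},\qquad g''(\rho)=E\langle\nabla^2f(X),\nabla^2\tilde f(X_\rho)\rangle.\tag{A8}$$

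Since $f$ is even, $g'(0)=0$. Since $\nabla^2f=F'S+F''SXX^TS$,

$$|g''(\rho)|\le C\{|\mathrm{tr}(S\tilde S)|+E|X^TS\tilde SSX|+E|X^T\tilde SS\tilde SX|+E(X^TS\tilde SX_\rho)^2\}.$$

For any square matrix $V$, $E(X^TVX_\rho)^2\le(\mathrm{tr}\,V)^2+2\|V\|_F^2$. The triple products have zero trace by their block structure, and $|\mathrm{tr}(S\tilde S)|\le2M^2$. Therefore

$$|\Gamma|\le CJ\{|\mathrm{tr}(S\tilde S)|+\|S\tilde SS\|_F+\|\tilde SS\tilde S\|_F+\|S\tilde S\|_F^2\}.\tag{A9}$$

For a Haar matrix $O$, a fixed $V$ and $k\ge2$,

$$\|\langle V,O\rangle\|_{L_k}\le C(k/d)^{1/2}\|V\|_F.\tag{A10}$$

To verify this standard bound, write a standard Gaussian matrix as $\Xi=O(\Xi^T\Xi)^{1/2}$. The factors are independent, so $E(\Xi\mid O)=\mu_dO$, where $d\mu_d=E\,\mathrm{tr}\{(\Xi^T\Xi)^{1/2}\}$. We have $E\,\mathrm{tr}(\Xi^T\Xi)=d^2$ and $E\,\mathrm{tr}\{(\Xi^T\Xi)^2\}\le3d^3$, so Hölder's inequality gives $\mu_d^2\ge d/3$. Jensen's inequality then gives (A10).

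Apply (A10) to $O_1$ conditionally on $O_2$, and then to each entry of $VO_2\Lambda$. With Minkowski's inequality, this yields

$$\|\langle V,B\rangle\|_{L_k}\le C(k/d)^{1/2}\big\|\|VO_2\Lambda\|_F\big\|_{L_k}\le Ck\tau\|V\|_F/d.\tag{A11}$$

By invariance, we may evaluate the right side of (A9) with $B=\Lambda$ and $\tilde B=O_1\Lambda O_2^T$. Then $\mathrm{tr}(S\tilde S)=2\langle\Lambda,\tilde B\rangle$, and

$$\|S\tilde SS\|_F^2=2\sum_{j,l}\lambda_j^2\lambda_l^2\tilde B_{jl}^2,\qquad\|S\tilde S\|_F^2=\sum_{j,l}\lambda_j^2\lambda_l^2\{(O_1)_{jl}^2+(O_2)_{jl}^2\}.$$

The two middle terms of (A9) have the same distribution. By (A10) and (A11), the four terms have $L_k$ norms at most $Ck/d$ times $\tau^2$, $\tau^3$, $\tau^3$ and $\tau^4$, respectively. Thus $\|\Gamma\|_{L_k}\le CJk\tau^2/d$ for all $k\ge1$, and

$$\chi^2\le\sum_{k\ge1}\frac{n^kE|\Gamma|^k}{k!}\le\sum_{k\ge1}(CJn\tau^2/d)^k\to0.\qquad∎$$

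Because $Q$ is symmetric, $H(1-H)\ge F(1-F)/4$. For the logistic link this gives $J\le16Ee^{|\eta_0|}\le C$. For the probit link it gives $J\le C$ when $\eta_0=Z_1/2$.

*Part (a).* Let $\ell_1\ge\ell_2\ge\cdots$ list, twice each, the numbers $m/j$ for positive integers $j$ not divisible by $m$. The variable $\ell\xi\xi'$ has characteristic function $(1+\ell^2x^2)^{-1/2}$. Hence $\sum_j\ell_j\xi_j\xi_j'$ has characteristic function

$$\prod_{m\nmid j}(1+m^2x^2/j^2)^{-1}=\frac{m\sinh(\pi x)}{\sinh(m\pi x)},$$

and is distributed as $Q_m$.

Take $\lambda_j=w_d\ell_j$ for $j\le d$, with $w_d>0$ chosen so that $\sum_j\lambda_j^2=\tau_m^2$. Since $\sum_{j>d}\ell_j^2=O(d^{-1})$, we have $w_d=1+O(d^{-1})$. Rescaling changes the averaged link by $O(d^{-1})$ because $F$ is Lipschitz. Removing the independent centred tail changes it by $O(d^{-1})$ by Taylor's theorem. Thus (5) gives $\sup_x|H(x)-F(x/m)|=O(d^{-1})$, and Lemma 3 applies with $H_1(x)=F(x/m)$.

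*Part (b).* Take $\eta_0=Z_1/2$, $\lambda_j=\tau d^{-1/2}$ and $H_1(x)=EF(x+\tau\xi)$. The first three moments of $\xi\xi'$ and $\xi$ agree, so replacing one summand at a time gives

$$\sup|H-H_1|\le C\tau^4/d.\tag{A12}$$

The hypotheses imply $n\tau^2/d\to0$. By Lemma 3, the alternative mixture is within $o(1)$ of the product law $P_*$ with success probability $H_1(Z_1/2)$. It suffices to approximate $P_*$ by a mixture of null laws.

Passing to subsequences, we may assume that $\tau^2=o(n^{-1/2})$ or $\tau^2=o(s\log p/n)$. In the first case $\sup|H_1-F|\le C\tau^2=o(n^{-1/2})$, and the null law with predictor $Z_1/2$ suffices.

In the second case, use the null predictor $Z_1/2+Z^Th$. Here $h$ has entries $\tau(s-1)^{-1/2}$ on a uniformly random subset of $\{2,\ldots,p\}$ of size $s-1$, and is zero elsewhere. Formula (A7) holds with reference law $P_*$. The first identity in (A8) gives

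$$|\Gamma|\le Ch^T\tilde h=C\tau^2I_s/(s-1),$$

where $I_s$ is the hypergeometric overlap of two independent supports. Its moment generating function is at most that of the corresponding binomial variable (Hoeffding, 1963, Theorem 4). Therefore

$$1+\chi^2\le\exp\left[\frac{s^2}{p-1}\exp\{Cn\tau^2/(s-1)\}\right]\le\exp\{p^{-2\epsilon+o(1)}\}\to1.$$

*Part (c).* Take $\lambda_j=\tau d^{-1/2}$. If $\gamma=0$, set $a=0$. Then $H(0)=1/2$, so the reference law in Lemma 3 is a null law. For the probit link, take $\eta_0=Z_1/2$. Bound (A12) still holds, and $H_1(x)=\Phi\{x(1+\tau^2)^{-1/2}\}$ defines a null law.

In every case a mixture of alternatives and a mixture of nulls are at total variation distance $o(1)$. The minimax risk therefore tends to one. ∎

### *Proof of Corollary 1*

Parts (a) and (c) follow from Theorems 1, 3 and 4, on taking $\delta_n=C_0s\zeta^2$ and letting $\alpha\to0$ slowly enough.

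For (b) we use a split-sample variant of the statistic of Guo & Chen (2016). Project $\hat\vartheta$ onto the Euclidean ball of radius $2M$ and condition on it. Write $\hat\eta$ for the resulting predictor, $e=Y-F(\hat\eta)$, and $X=(Z^T,W^T)^T$. From each of $\lfloor N/2\rfloor$ disjoint pairs of new observations, form

$$V=\{e,\ (e-e')(X-X')^T/2\}^T.$$

This vector is observable because the centring of $W$ cancels. Its mean is $E\{e(1,X^T)^T\}$, and $E(VV^T)$ has eigenvalues at most $C$. The average of $V_i^TV_j$ over $i\ne j$ therefore has mean $\|EV\|_2^2$ and variance $O(n^{-1}+p^2/n^2)=o(1)$.

Under $H_0$, Lemma 1(a) gives $\|EV\|_2\le C\|\eta-\hat\eta\|_{L_2}=o_P(1)$. Under $H_a$, the coefficient vector of $\eta-\hat\eta$ is bounded, so

$$C\|EV\|_2\ge E[\{F(\eta)-F(\hat\eta)\}(\eta-\hat\eta)]\ge E\{F'(|\eta|+|\hat\eta|)(\eta-\hat\eta)^2\}.$$

Here $E(\eta-\hat\eta)^2\ge\tau^2$, and both predictors have bounded fourth moments. Restricting to $|\eta|+|\hat\eta|\le C_\tau$, for a large constant $C_\tau$, retains at least half of this second moment. Hence $\|EV\|_2$ is bounded below by a positive constant depending only on $M$ and $\tau$. Rejecting when the average exceeds a sufficiently small constant gives a uniformly consistent test. ∎
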